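# A Short Proof of Data-Driven Guarantees for Distributionally Robust Control with Light-Tailed Disturbances and Lipschitz Logical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kordabad, Vlahakis, Lindemann, Gros, Dimarogonas, and Soudjani reduce control under a probabilistic signal temporal logic (STL) specification to a data-driven program. Their main theorem assumes linear dynamics, Lipschitz predicates, and light-tailed disturbances, and it rests on Wasserstein strong duality and the Fournier–Guillin concentration inequality. We give a short proof, under the same assumptions, that invokes neither result. The key step integrates a Lipschitz function along segments joining a sample to the unit ball. This bounds the sampling error on the whole space without partitions, truncation of the support, or Fourier analysis. We also show by counterexamples that the original statement needs two corrections, and we prove the corrected theorem. Equivalence with the distributionally robust program holds when the multipliers may depend on the other agents' uncertainty. For a two-dimensional disturbance sequence, the radius needs an extra factor of order $\sqrt{\log M}$, where $M$ is the number of samples.

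## I. Introduction

A vehicle that shares the road with others must complete its task whatever they do within known limits, while subject to noise that is known only through recorded samples. Kordabad *et al.* [1] express such tasks in signal temporal logic (STL) [2]. They replace the resulting chance-constrained program (CCP) by an expectation-constrained program (ECP), and then by a distributionally robust program (DRP) over a Wasserstein ball.

Their main result [1, Theorem 2] gives a data-driven form of the DRP, together with a radius for which its solutions satisfy the ECP with prescribed confidence. The difficulty is that the control input is chosen after the samples are seen. The sampling error must therefore be bounded uniformly over many Lipschitz functions, on a domain that may be unbounded.

**Related works.** Following [3], the proof in [1] imports the duality theorem of Gao and Kleywegt [4] and the concentration inequality of Fournier and Guillin [5]. Zhang, Yang, and Gao [6] have given a short proof of the former, using convexity of the optimal value in the radius. Most of the work therefore lies in the latter.

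The proof in [5] builds on the multiscale coupling of [7]. It splits the space into shells and each shell into dyadic cubes, and it Poissonizes and then de-Poissonizes the sample. Lei [8] derives concentration around the mean from a martingale inequality, but still bounds the mean through shells and nested partitions. The recent extensions [9], [10] also use shells. The simplest proof of the mean bound known to us is that of Bobkov and Ledoux [11], who combine Fourier series with heat-kernel smoothing, in the spirit of [12]. It treats distributions on a cube, so unbounded noise needs a further argument. The rates themselves are known, including the planar rate $\sqrt{\log M/M}$ of [13] and its extension under moment conditions [14].

**Contributions.** We prove the mean bound directly on $\mathbb R^d$, for every $d$, from the fundamental theorem of calculus, a variance bound, and the Cauchy–Schwarz inequality (Lemma 1). This one computation replaces both the estimate on a cube and the passage to unbounded support. It needs $d+3$ moments, which is more than [5] needs for the mean, but the light-tail assumption of [1] supplies all moments.

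We have not seen this proof elsewhere, although its ingredients are classical. Averaging along segments underlies the Sobolev integral representation (cf. [15, Lemma 7.16]), and our vector field is a cut-off form of Bogovskii's kernel [16]. Smoothing before an $L^2$ estimate follows [11], [12], and weighted Cauchy–Schwarz estimates for smoothed empirical measures appear in [17], [18]. Lemma 2 uses the standard martingale method, as in [8], and Lemma 3(b) specializes the argument of [6]. Both are proved in full.

Theorem 2 of [1] is false as printed in two respects. Its equivalence claim holds in general in only one direction, and its radius is too small when $d=2$. A later revision [19] keeps only the valid direction and excludes $d=2$. Our Theorem 1 contains that revised statement, with explicit constants. It also gives the exact equivalences and covers $d=2$ with the optimal order in $M$. The other two theorems of [1] are recovered in a few lines each.

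**Outline.** Section II fixes the model, and Section III states the CCP and its two relaxations to expectation constraints. Section IV contains the main proof. Section V gives the counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Dynamics

The joint state of the controlled and uncontrollable agents starts from a known $z_0\in\mathbb R^{n_z}$ and obeys

$$
z_{k+1}=\bar A z_k+\begin{bmatrix}C\\0\end{bmatrix}u_k+\begin{bmatrix}w_k\\ \theta_k\end{bmatrix},\qquad 0\le k<N. \tag{1}
$$

Here $u_k$ is the input, $w_k\in\mathbb R^{n_x}$ is the disturbance, and $\theta_k$ is the uncertainty of the other agents. Stacking over time gives $u\in\mathbb U$, $w\in\mathbb W\subseteq\mathbb R^d$ with $d:=Nn_x$, and $\theta\in\mathbb T$. The set $\mathbb T$ is nonempty and compact, and $w$ has an unknown distribution $P$ on the Borel set $\mathbb W$. Vector norms are Euclidean, and matrix norms are the induced ones.

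### B. STL specifications

Let $\varphi$ be an STL formula of horizon at most $N$ with predicate functions $\alpha_j:\mathbb R^{n_z}\to\mathbb R$. We write $\varrho(u,w,\theta)$ for its robustness at time zero along (1), which is defined for every $w\in\mathbb R^d$.

We need only one feature of the semantics: $\varrho$ is obtained from the values $\alpha_j(z_k)$ and the constant $+\infty$ by finitely many sign changes, minima, and maxima. Each such expression is either real-valued or an infinite constant. We exclude the trivial case in which $\varrho$ is infinite.

## III. Chance-constrained program

Given a robustness level $r_0>0$ and a tolerance $\varepsilon\in(0,1)$, the CCP is

$$
\min_{u\in\mathbb U}J(u)\quad\text{s.t.}\quad P\{\varrho(u,w,\theta)\ge r_0\}\ge1-\varepsilon\quad\forall\theta\in\mathbb T. \tag{2}
$$

All programs below have the same cost $J$, so we display only their constraints. An input is *feasible* if the constraints hold for some values of the auxiliary variables. The assumptions are those of [1].

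**Assumption 1** (Light tails). For some $a>1$, $\mathcal C:=\mathbb E_P\exp(\|w\|^a)<\infty$.

**Assumption 2** (Concentration of measure). There is a nonincreasing $h:[0,\infty)\to[0,1]$ such that $P\{|f-\mathbb E_Pf|>t\}\le h(t)$ for all $t\ge 0$ and all $1$-Lipschitz $f$.

**Assumption 3** (Lipschitz predicates). Every $\alpha_j$ is $L_1$-Lipschitz.

**Proposition 1 (Lipschitz robustness).** *Under Assumption 3, $\varrho$ and $\underline\varrho:=\min_{\theta\in\mathbb T}\varrho$ are Lipschitz in $w$ with constant $L_\varphi:=L_1\big(\sum_{k<N}\|\bar A^k\|^2\big)^{1/2}$.*

*Proof.* If each of finitely many numbers changes by at most $t$, so do their negatives, their minimum, and their maximum. Hence $|\Delta\varrho|\le L_1\max_k\|\Delta z_k\|$ for any two trajectories. In particular, $\varrho$ is continuous in $\theta$, so $\underline\varrho$ is well defined. If only $w$ changes, then

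$$
\|\Delta z_k\|\le\sum_{j<k}\|\bar A^{k-1-j}\|\,\|\Delta w_j\|,
$$

and Cauchy–Schwarz gives the constant. Minimizing over $\theta$ preserves it. ∎

### A. Concentration of measure (CoM)

Let $h^{-1}(\varepsilon)$ denote a number $t\ge0$ with $h(t)\le\varepsilon$, and put $\gamma:=r_0+L_\varphi h^{-1}(\varepsilon)$. The first ECP, based on [20], requires

$$
\mathbb E_P\,\varrho(u,w,\theta)\ge\gamma\qquad\forall\theta\in\mathbb T. \tag{3}
$$

By Assumption 2 and Proposition 1, $\varrho\ge\mathbb E_P\varrho-L_\varphi h^{-1}(\varepsilon)$ with probability at least $1-\varepsilon$. Thus (3) implies the constraint of (2), which is [1, Theorem 1].

### B. Conditional value at risk (CVaR)

Following [21], set $\mathrm{CVaR}^Q_{1-\varepsilon}(X):=\inf_\eta\{\eta+\varepsilon^{-1}\mathbb E_Q(X-\eta)_+\}$. The second ECP asks for $\eta\in\mathbb R$ such that

$$
\eta+\varepsilon^{-1}\,\mathbb E_P\big(-\varrho(u,w,\theta)-\eta\big)_+\le-r_0\qquad\forall\theta\in\mathbb T. \tag{4}
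$$

This is the CVaR-based ECP of [1] with the sign of $\eta$ reversed. With $X:=(-\varrho-\eta)_+$ and $s:=-r_0-\eta$, it reads $\mathbb E_PX\le\varepsilon s$. Then $s\ge0$, and Markov's inequality gives $P\{\varrho<r_0\}=P\{X>s\}\le\varepsilon$. (If $s=0$, then $X=0$ almost surely.) So (4) also implies the constraint of (2).

## IV. Distributionally robust program

Let $w^1,\dots,w^M$ be independent samples from $P$, and let $\hat Q$ be their empirical distribution. The Wasserstein distance $W(Q,\hat Q)$ is the infimum of $\mathbb E\|w-w'\|$ over couplings of $Q$ and $\hat Q$. For $r\ge 0$, let $\mathbb Q_r$ be the set of distributions $Q$ on $\mathbb W$ with $W(Q,\hat Q)\le r$. The DRP requires

$$
\inf_{Q\in\mathbb Q_r}\mathbb E_Q\,\varrho(u,w,\theta)\ge\gamma\qquad\forall\theta\in\mathbb T. \tag{5}
$$

The data-driven program of [1] has auxiliary variables $\lambda\ge0$ and $y\in\mathbb R^M$. With $\bar y:=\frac1M\sum_iy^i$, its constraints are

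$$
\varrho(u,w,\theta)+\lambda\|w-w^i\|\ge y^i\qquad\forall w\in\mathbb W,\ \theta\in\mathbb T,\ i\le M, \tag{6a}
$$

$$
\bar y-\lambda r\ge\gamma. \tag{6b}
$$

For $Q$ with a finite first moment, which includes every $Q\in\mathbb Q_r$, define

$$
D(Q):=\sup\big\{\mathbb E_{\hat Q}f-\mathbb E_Qf\ :\ f:\mathbb R^d\to\mathbb R\text{ is $1$-Lipschitz}\big\}. \tag{7}
$$

Integrating $f(w')-f(w)\le\|w-w'\|$ against a coupling shows that $D(Q)\le W(Q,\hat Q)$. This section does not need the reverse inequality.

### A. Sampling error

The sampling error is $Z:=D(P)$. Moving one sample by a distance $t$ changes $MZ$ by at most $t$, so $Z$ is a continuous function of the samples. Set

$$
p:=\max\{d,2\},\qquad c_1:=\begin{cases}e,&d\ne2,\\ eM,&d=2.\end{cases}
$$

The next proof writes a Lipschitz function, up to a constant and a small error, as the integral of its gradient against an explicit vector field. The field does not depend on the function. The supremum in (7) is therefore controlled by a single average of independent fields.

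**Lemma 1 (Mean error).** *Let $R(x):=2+\|x\|$. If $m:=\mathbb E_PR^{d+3}<\infty$, then*

$$
\mathbb EZ\le4\sqrt m\,\psi,\qquad\text{where }\ \psi:=\Big(\frac{\log c_1}{M}\Big)^{1/p}.
$$

*Proof.* Put $\delta:=M^{-1/d}$ and $I:=\int_\delta^1t^{1-d}\,dt$. Let $Y$ be uniform on the unit ball of $\mathbb R^d$, whose volume we denote by $\omega$. For fixed $x\in\mathbb R^d$ and $0<t\le1$, the point $X_t:=(1-t)x+tY$ is uniform on a ball of radius $t$. Its density $q_{x,t}$ is therefore at most $1/(\omega t^d)$. Define

$$
V_x(\zeta):=\int_\delta^1\frac{x-\zeta}{t}\,q_{x,t}(\zeta)\,dt .
$$

Mollification approximates a $1$-Lipschitz function uniformly by smooth $1$-Lipschitz functions. We may thus take $f$ in (7) to be smooth, with $\|\nabla f\|\le1$. Since $\frac{d}{dt}X_t=-(x-X_t)/t$, the fundamental theorem of calculus gives

$$
\mathbb Ef(X_\delta)-\mathbb Ef(Y)=\int\nabla f\cdot V_x\,d\zeta .
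$$

Also $\|x-X_\delta\|\le\delta R(x)$, so

$$
\Big|f(x)-\mathbb Ef(Y)-\int\nabla f\cdot V_x\,d\zeta\Big|\le\delta R(x). \tag{8}
$$

Average over $x$ under $\hat Q$ and under $P$, and subtract. Fubini's theorem applies because $\int\|V_x\|\,d\zeta\le R(x)$. The constant $\mathbb Ef(Y)$ cancels, and taking the supremum over $f$ yields

$$
Z\le\delta\big(\mathbb E_{\hat Q}R+\mathbb E_PR\big)+\int\Big\|\frac1M\sum_{i=1}^MV_{w^i}(\zeta)-\mathbb E_PV_w(\zeta)\Big\|\,d\zeta. \tag{9}
$$

Next we bound the field. Wherever $q_{x,t}(\zeta)>0$, both $\|x-\zeta\|/t$ and $1+\|\zeta\|$ are at most $R(x)$. Moreover, $\int q_{x,s}q_{x,t}\,d\zeta\le1/(\omega\max\{s,t\}^d)$, since one density is bounded by this number and the other integrates to one. Expanding the square therefore gives

$$
\int(1+\|\zeta\|)^{d+1}\|V_x(\zeta)\|^2\,d\zeta
\le\frac{R(x)^{d+3}}{\omega}\int_\delta^1\!\!\int_\delta^1\frac{ds\,dt}{\max\{s,t\}^d}
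\le\frac{2I\,R(x)^{d+3}}{\omega}. \tag{10}
$$

By independence, the integrand in (9) has expectation at most $(\mathbb E_P\|V_w(\zeta)\|^2/M)^{1/2}$. In polar coordinates,

$$
\int(1+\|\zeta\|)^{-d-1}\,d\zeta=\omega\Big[\Big(\frac{s}{1+s}\Big)^d\Big]_{s=0}^{\infty}=\omega .
$$

Cauchy–Schwarz with this weight, followed by (10), turns (9) into

$$
\mathbb EZ\le2\delta\,\mathbb E_PR+\sqrt{2mI/M}.
$$

Finally, $I\le1$ if $d=1$, $I=\frac12\log M$ if $d=2$, and $I\le\delta^{2-d}=M\delta^2$ if $d\ge3$. In each case $\delta\le\psi$ and $I/M\le\psi^2$. Since $\mathbb E_PR\le\sqrt m$ and $2+\sqrt2<4$, the claim follows. ∎

To pass from the mean to a confidence bound, define

$$
b:=e\,\mathcal C,\qquad K:=4e\sqrt{(d+3)!\,b}+1+b^2,\qquad c_2:=K^{-\max\{p,a\}}.
$$

For $\beta\in(0,1)$, set

$$
r_\star:=g\Big(\frac{\log(c_1/\beta)}{c_2M}\Big),\qquad
g(t):=\begin{cases}t^{1/p},&0<t\le1,\\ t^{1/a},&t>1.\end{cases} \tag{11}
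$$

For $d\ne2$, this is the radius formula of [1], [19], with constants depending only on $a$, $\mathcal C$, and $d$. We have not optimized them.

**Lemma 2 (Confidence bound).** *Under Assumption 1, $Z\le r_\star$ with probability at least $1-\beta$.*

*Proof.* Let $\tau:=\log(c_1/\beta)/M$. Since $g(t)/t^{1/\max\{p,a\}}$ is nondecreasing, $r_\star\ge Kg(\tau)$. It suffices to show that $Z\le Kg(\tau)$ outside an event of probability at most $e^{-M\tau}\le\beta$.

From $\|w\|\le1+\|w\|^a$ we get $\mathbb E_Pe^{\|w\|}\le b$. Hence $\mu:=\mathbb E_P\|w\|\le\log b$ and $m\le(d+3)!\,e^2b$.

*Case $\tau\le1$.* Let

$$
\Delta_i:=\mathbb E[MZ\mid w^1,\dots,w^i]-\mathbb E[MZ\mid w^1,\dots,w^{i-1}].
$$

Replacing $w^i$ by an independent copy $w'$ changes $MZ$ by at most $\|w^i\|+\|w'\|$, so $|\Delta_i|\le\|w^i\|+\mu$. For $s:=\sqrt\tau\le1$, the exponential series gives $e^{st}\le1+st+s^2e^{|t|}$ for all real $t$. As $\Delta_i$ has conditional mean zero,

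$$
\mathbb E\big[e^{s\Delta_i}\mid w^1,\dots,w^{i-1}\big]\le1+s^2b^2\le e^{\tau b^2}.
$$

Iterating gives $\mathbb Ee^{sM(Z-\mathbb EZ)}\le e^{M\tau b^2}$. By Markov's inequality, $Z\le\mathbb EZ+(1+b^2)\sqrt\tau$ except with probability at most $e^{-M\tau}$. By Lemma 1, and since $\psi$ and $\sqrt\tau$ are both at most $\tau^{1/p}$, this bound is at most $K\tau^{1/p}$.

*Case $\tau>1$.* The variable $\exp(\sum_i\|w^i\|^a)$ has mean $\mathcal C^M$. By Markov's inequality, except with probability at most $e^{-M\tau}$,

$$
\frac1M\sum_i\|w^i\|^a\le\log\mathcal C+\tau\le\tau\log b .
$$

On this event, normalizing $f(0)=0$ in (7) and using Jensen's inequality gives

$$
Z\le\mu+\frac1M\sum_i\|w^i\|\le\log b+(\tau\log b)^{1/a}\le2\tau^{1/a}\log b\le K\tau^{1/a}.\qquad∎
$$

### B. Data-driven program for CoM

Call $(\lambda,y)\in[0,\infty)\times\mathbb R^M$ a *certificate* for $f$ if $f(w)+\lambda\|w-w^i\|\ge y^i$ for all $w\in\mathbb W$ and all $i$.

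**Lemma 3 (Certificates).** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz.*

*(a) Every certificate satisfies $\mathbb E_Qf\ge\bar y-\lambda D(Q)$ for all $Q$ on $\mathbb W$ with a finite first moment.*

*(b) For every $r\ge0$, the maximum of $\bar y-\lambda r$ over certificates exists and equals $v(r):=\inf_{Q\in\mathbb Q_r}\mathbb E_Qf$.*

*Proof.* (a) The function $\ell(w):=\max_i(y^i-\lambda\|w-w^i\|)$ is $\lambda$-Lipschitz, lies below $f$ on $\mathbb W$, and has $\ell(w^i)\ge y^i$. Thus

$$
\mathbb E_Qf\ge\mathbb E_Q\ell\ge\mathbb E_{\hat Q}\ell-\lambda D(Q)\ge\bar y-\lambda D(Q).
$$

(b) By (a) and $D\le W$, every certificate has $\bar y-\lambda r\le v(r)$. The inequality $D\le W$ also gives $v(0)=\mathbb E_{\hat Q}f$ and $v(t)\ge v(0)-Lt$. The function $v$ is thus finite and nonincreasing. It is convex, because a mixture of couplings is a coupling of the mixtures. Hence there is $\lambda\ge0$ with

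$$
v(t)\ge v(r)-\lambda(t-r)\qquad\forall t\ge0,
$$

where we take a supporting line if $r>0$, and $\lambda=L$ if $r=0$.

For any $x^1,\dots,x^M\in\mathbb W$, the empirical distribution of these points lies in $\mathbb Q_t$ with $t=\frac1M\sum_i\|x^i-w^i\|$. Consequently,

$$
\frac1M\sum_i\big[f(x^i)+\lambda\|x^i-w^i\|\big]\ge v(t)+\lambda t\ge v(r)+\lambda r .
$$

Let $y^i$ be the infimum of the $i$th bracket over $x^i\in\mathbb W$. The display shows that each $y^i$ is finite and that the certificate $(\lambda,y)$ has $\bar y-\lambda r\ge v(r)$. ∎

**Theorem 1 (Data-driven guarantee, CoM).** *Under Assumptions 1 and 3, the following hold for every threshold $\gamma\in\mathbb R$, every $M\ge1$, and every $r\ge0$.*

*(i) An input $u$ is feasible for (6) if and only if $\inf_{Q\in\mathbb Q_r}\mathbb E_Q\,\underline\varrho(u,w)\ge\gamma$. Every such input is feasible for (5), so the optimal value of (6) is at least that of (5).*

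*(ii) An input $u$ is feasible for (5) if and only if, for each $\theta\in\mathbb T$, it is feasible for (6) with $\mathbb T$ replaced by $\{\theta\}$. Thus the programs are equivalent if $(\lambda,y)$ may depend on $\theta$, and in particular if $\mathbb T$ is a singleton.*

*(iii) Let $\beta\in(0,1)$ and $r\ge r_\star$, where (11) uses $c_1=e$ if $d\neq2$ and $c_1=eM$ if $d=2$. With probability at least $1-\beta$, all inputs feasible for (5) or (6) are simultaneously feasible for (3). If Assumption 2 also holds and $\gamma=r_0+L_\varphi h^{-1}(\varepsilon)$, they are then feasible for (2).*

*Proof.* Constraint (6a) says exactly that $(\lambda,y)$ is a certificate for $\underline\varrho(u,\cdot)$, which is Lipschitz by Proposition 1. Lemma 3(b) and $\underline\varrho\le\varrho$ give (i). Applying Lemma 3(b) to each $\varrho(u,\cdot,\theta)$ gives (ii).

For (iii), the event $\{Z\le r\}$ has probability at least $1-\beta$ by Lemma 2, and it does not depend on $u$ or $\theta$. On this event, take $u$ feasible for (5) and any $\theta\in\mathbb T$. The certificate from (ii) and Lemma 3(a) give

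$$
\mathbb E_P\,\varrho(u,w,\theta)\ge\bar y-\lambda Z\ge\bar y-\lambda r\ge\gamma .
$$

Inputs feasible for (6) are covered by (i), and the last assertion follows from Section III-A. ∎

### C. Data-driven program for CVaR

The second data-driven program of [1] has auxiliary variables $\lambda\ge0$, $y\in\mathbb R^M$, and $\eta\in\mathbb R$. It requires (6a) and

$$
y^i+\eta\le0\quad\forall i\le M,\qquad \bar y-\lambda r+(1-\varepsilon)\eta\ge\varepsilon r_0 . \tag{12}
$$

The same lemmas yield [1, Theorem 3], with the radius corrected when $d=2$.

**Theorem 2 (Data-driven guarantee, CVaR).** *Under Assumptions 1 and 3, every solution of (6a) and (12) satisfies*

$$
\sup_{Q\in\mathbb Q_r}\mathrm{CVaR}^Q_{1-\varepsilon}\big(-\varrho(u,w,\theta)\big)\le-r_0\qquad\forall\theta\in\mathbb T .
$$

*If $r\ge r_\star$, then with probability at least $1-\beta$ all these solutions satisfy (4), and hence the constraint of (2).*

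*Proof.* By (6a) and $y^i+\eta\le0$, the pair $(\lambda,(y^i+\eta)_i)$ is a certificate for $\min\{\varrho+\eta,0\}=-(-\varrho-\eta)_+$. Whenever $D(Q)\le r$, Lemma 3(a) and (12) give

$$
\mathbb E_Q(-\varrho-\eta)_+\le\lambda r-\bar y-\eta\le-\varepsilon(r_0+\eta).
$$

This is (4) with $Q$ in place of $P$. It applies to every $Q\in\mathbb Q_r$, and to $Q=P$ on the event of Lemma 2. ∎

## V. Case studies

The two examples below show that the corrections to [1, Theorem 2] are necessary. They are not used in the proofs above.

In both, $N=1$, $\bar A=0$, and $C$ is the identity. The formula requires one predicate $\alpha\geq0$ at time one, so $\varrho=\alpha(u+w,\theta)$. The set $\mathbb W$ has diameter at most $2$, so Assumption 1 holds with $a=2$, and Assumption 2 holds with $h(t)=\min\{1,e^{2-t}\}$. Adding a constant to $\alpha$ changes neither $L_\varphi$ nor $\gamma$, so we may choose that constant in terms of $\gamma$.

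### A. Multipliers shared across the uncertainty

Take scalar agents with $\mathbb U=\{0\}$, $\mathbb T=[-1,1]$, and $P$ uniform on $\mathbb W=\{-1,1\}$. Choose the predicate so that

$$
\varrho(0,w,\theta)=|w-\theta|+\gamma-\tfrac12 .
$$

Let the samples be $w^1=-1$ and $w^2=1$, and let $0\le r\le\frac12$. Since $\mathbb E_{\hat Q}|w-\theta|=1$ for all $\theta\in\mathbb T$, every $Q\in\mathbb Q_r$ has $\mathbb E_Q\varrho\ge\gamma+\frac12-r\ge\gamma$. Thus (5) is feasible.

However, setting $w=\theta=w^i$ in (6a) forces $y^i\le\gamma-\frac12$, which contradicts (6b). Hence (5) and (6) are not equivalent in general.

### B. Two-dimensional disturbances

Let $P$ be uniform on $\mathbb W=[0,1]^2$, let $\mathbb T=\{0\}$, and let $r=r_M>0$ be deterministic with $r_M=o(\sqrt{\log M/M})$. This includes the radius of [1] for any fixed constants $c_1,c_2>0$ and any fixed $\beta<\min\{1,c_1\}$.

Choose a sequence $(f_j)$ that is dense, in the uniform norm, among the $1$-Lipschitz functions on $\mathbb W$ with $P$-mean zero. Then $|f_j|\le\sqrt2$. Let $\mathbb U$ consist of the points $u^{(j)}:=(4j,0)$, and define $\alpha_0(u^{(j)}+w):=f_j(w)$ for $w\in\mathbb W$. Distinct squares $u^{(j)}+\mathbb W$ are at distance at least $3>2\sqrt2$, so $\alpha_0$ is $1$-Lipschitz on their union $S$. The formula $x\mapsto\inf_{x'\in S}[\alpha_0(x')+\|x-x'\|]$ extends it to $\mathbb R^2$ with the same constant. The predicate $\alpha_0+\gamma-r$ does not depend on the samples, and it gives

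$$
\varrho(u^{(j)},w,0)=f_j(w)+\gamma-r\qquad\forall w\in\mathbb W .
$$

No input satisfies (3), because $\mathbb E_P\varrho=\gamma-r$. Yet if $Z>2r$, some $j$ has $\mathbb E_{\hat Q}f_j>2r$. Then $u^{(j)}$ satisfies (6) with $\lambda=1$ and $y^i=\varrho(u^{(j)},w^i,0)$.

It remains to show that $Z>2r$ is likely. Let $\tilde Q$ and $\tilde Z$ be the empirical distribution and sampling error of a second, independent sample of size $M$. The Ajtai–Komlós–Tusnády theorem [13] states that, for some $c>0$, the optimal average matching distance $W(\hat Q,\tilde Q)$ is at least $c\sqrt{\log M/M}$ with probability tending to one. The Kantorovich–Rubinstein theorem (see [11, Section 2]) states that $W(\hat Q,\tilde Q)=D(\tilde Q)$, which is at most $Z+\tilde Z$. Hence

$$
\Pr\{Z\le2r\}^2\le\Pr\{W(\hat Q,\tilde Q)\le4r\}\to0 .
$$

With probability tending to one, (6) therefore accepts an input that violates (3). For $d=2$ and fixed $\beta$, the order $\sqrt{\log M/M}$ in Theorem 1(iii) cannot be reduced.

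## VI. Conclusions

For linear dynamics, Lipschitz predicates, and light-tailed disturbances, the corrected guarantees of [1] follow from one integral identity, one exponential-moment estimate, and one supporting line. Estimate (8) handles all dimensions and unbounded supports together, and it takes the place of the multiscale construction behind the original proof. The radius has explicit but large constants, and reducing them for numerical use is a natural next step.
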